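# How Early Can Training Be Stopped? The Exact Extrapolation Horizon of a Learning Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Early stopping in Bayesian optimization (BO) rests on predicting the error after $N$ epochs from the first $n$ noisy epochs. We determine how far such a prediction can reach when learning curves are mixtures of decaying exponentials, as in freeze-thaw BO and BO-BOS. The answer is an explicit *horizon* $H$. It equals $n^2$ below a sharp noise threshold, and is asymptotic to $(n/\pi)\log\mathrm{SNR}$ when $1\ll\log\mathrm{SNR}\ll n$. For $n\ll N\ll H$, the minimax prediction error is $e^{-(1+o(1))H/N}$. Under the standard Gaussian process prior, the explained fraction of variance converges to an incomplete gamma function of $2H/N$. We deduce matching upper and lower bounds on the number of epochs that BO needs. At noise level $\sigma$ and accuracy $\varepsilon$, the optimal worst-case speed-up from early stopping is of order $\min\{\sqrt{N/\log(1/\varepsilon)},\ \log(N/\sigma^2)/\log(1/\varepsilon)\}$ whenever this quantity is large.

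## 1. Introduction

Freeze-thaw BO (Swersky et al., 2014) and BO-BOS (Dai et al., 2019) save computation by cutting training runs short. Both forecast the final validation error with a Gaussian process (GP) built from decaying exponentials, and BO-BOS passes the forecast to a Bayesian optimal stopping (BOS) rule. The regret bound of BO-BOS pays a constant for each stopped run, and it is shown to vanish under a schedule that eventually forbids stopping. It therefore leaves open how many epochs can be saved. That depends on a question which comes before any stopping rule: *how far ahead can $n$ noisy epochs see?*

This paper answers the question, including the leading constant, across the whole range from constant noise to no noise. We obtain:

- the minimax exponent of learning curve extrapolation (Theorem 1);
- the exact limiting posterior variance under the exponential-decay GP prior (Theorem 2);
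- the minimax number of epochs for BO, over all algorithms that may stop, resume and restart runs (Theorem 3);
- the exact fraction of the Bayes-optimal gain of BO that survives early stopping (Theorem 4).

**Related work.** Learning curve predictors have mainly been assessed empirically (Domhan et al., 2015; Adriaensen et al., 2023). The analysis of successive halving (Jamieson & Talwalkar, 2016) waits for curves to approach their limits, while Streeter (2019) optimizes stopping for a given curve distribution.

The closest mathematical results concern the two ends of the noise range. Without noise, the scale $n\asymp\sqrt N$ follows from the polynomial approximation of $x^N$ by Newman & Rivlin (1976). For completely monotone functions known approximately on a whole interval, Brown & Grabovsky (2024) found the stability exponent $\frac2\pi\arcsin(n/N)$. Theorem 1 contains both exponents as limits and determines the transition between them. Related stability bounds appear in Demanet & Townsend (2019) and, for ridge bias curves, in arXiv:2612.50236. The noiseless case of Theorem 2 is akin to hard-edge universality (Lubinsky, 2008). To our knowledge, the noisy posterior law and the consequences for BO are new.

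Our proofs borrow optimal recovery by Blaschke products (Osipenko, 1976) and constrained equilibrium measures (Rakhmanov, 1996; Buyarov & Rakhmanov, 1999). Beckermann & Gryson (2010) applied such measures to rational functions on discrete sets. We prove the versions that we need.

## 2. Background and Problem Formulation

### 2.1. Learning Curves

Let $f(j)$ be the validation error after epoch $j$. We observe $y_j=f(j)+\epsilon_j$ for $j=1,\dots,n$, with independent $\epsilon_j\sim\mathcal N(0,\sigma^2)$, and wish to predict $f(N)$. We consider three models.

The class $\mathcal M$ consists of the *completely monotone* curves $f(t)=\int_{[0,\infty)}e^{-\lambda t}\mu(d\lambda)$, where $\mu\ge0$ has mass at most $1$. It contains exponentials, shifted power laws and their mixtures.

The larger class $\mathcal A$ consists of the real curves that extend analytically to $\operatorname{Re}z>0$ with modulus at most $1$. After scaling, it contains any quadratic validation loss along gradient descent on a least-squares problem, when the step size is below the inverse smoothness. Indeed, those iterates have the form $w_\infty+e^{-tA}(w_0-w_\infty)$ with $A\succeq0$.

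The *GP model* draws $f$ from a centered GP with kernel
$$k(t,t')=\int_0^\infty e^{-\lambda(t+t')}\phi(\lambda)\,d\lambda .\tag{1}$$
The density $\phi$ is fixed. We assume that $\phi(\lambda)\sim C_\phi\lambda^{\alpha-1}$ as $\lambda\to0$, with $\alpha,C_\phi>0$. On every half-line $[\lambda_0,\infty)$ with $\lambda_0>0$, we assume that $\phi$ is bounded above, and bounded below by a decaying exponential. The Gamma density gives $k(t,t')=\beta^\alpha/(t+t'+\beta)^\alpha$, the kernel of freeze-thaw BO and BO-BOS.

### 2.2. The Horizon

Define the logarithmic signal-to-noise ratio by
$$L\triangleq\tfrac12\log(n/\sigma^2)\ \text{ for }\mathcal M\text{ and }\mathcal A,\qquad L\triangleq\tfrac12\log(n^{1-\alpha}/\sigma^2)\ \text{ for the GP model}.$$
All limits are taken along sequences with $n\to\infty$ and $L\to\infty$. The noise level may vary along the sequence, and $\sigma=0$ (so $L=\infty$) is allowed. Put
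$$\kappa(s)\triangleq\int_0^{\pi/2}\frac{d\vartheta}{\sqrt{1+s\cos2\vartheta}},\qquad \ell(c)\triangleq\int_0^c\kappa(s)\,ds .$$
Let $c\in(0,1]$ solve $\ell(c)=\min\{L/n,\ell(1)\}$. The **horizon** and the **extrapolation exponent** are
$$H\triangleq c\,n^2,\qquad \Lambda\triangleq n\int_0^1\log\frac{N+nt}{N-nt}\,\rho_c(t)\,dt,\tag{2}$$
where
$$\rho_c(t)\triangleq\frac2\pi\arcsin\min\Big\{1,\frac{c}{2t\sqrt{1-t^2}}\Big\}.$$
Appendix A.1 shows that $\Lambda\sim H/N$ when $n=o(N)$, that $\frac12\min\{n,L\}\le H/n\le\min\{n,L\}$, and that
$$H=n^2\ \text{ iff }\ L\ge n\log(3+2\sqrt2),\qquad H\sim\tfrac2\pi nL\ \text{ if }\ L=o(n).\tag{3}$$

## 3. Theoretical Analysis

### 3.1. Extrapolating One Curve

For a class $\mathcal C$, let $R(\mathcal C)\triangleq\inf_{\hat f}\sup_{f\in\mathcal C}\mathbb E|\hat f-f(N)|$.

**Theorem 1.** *Suppose that $N\ge(1+\theta)n$ for a fixed $\theta>0$. Then, for an absolute constant $c_0>0$,*
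$$R(\mathcal A)=e^{-(1+o(1))\Lambda+o(1)},\qquad \frac{c_0}{1+\Lambda}\,e^{-(1+o(1))\Lambda}\le R(\mathcal M)\le R(\mathcal A).$$
*A linear predictor attains the upper bound. In both classes, the risk vanishes if and only if $H/N\to\infty$.*

In the GP model, the entire transition has a closed form. Write
$$P(\alpha,x)\triangleq\frac1{\Gamma(\alpha)}\int_0^xv^{\alpha-1}e^{-v}dv,\qquad r(\sigma^2)\triangleq1-\frac{\operatorname{Var}(f(N)\mid y_1,\dots,y_n)}{k(N,N)} .$$

**Theorem 2.** *Consider the GP model.*

*(a) If $n=o(N)$, then $r(\sigma^2)-P(\alpha,2H/N)\to0$.*

*(b) If an unknown asymptote with a flat prior is added to $f$, then its posterior variance is $(1+o(1))\,2^\alpha\Gamma(\alpha+1)\,k(H,H)$.*

Part (b) says that $n$ noisy epochs locate the asymptote as accurately, up to a constant, as a noiseless reading at epoch $H$.

Part (a) bears on the choice of summary statistic in BOS. The posterior mean of $f(N)$ has independent Gaussian increments and the posterior variance is deterministic. Backward induction on this one number is therefore exact, and Theorem 2 identifies its variance clock. In contrast, BO-BOS uses the running average $\bar y_n$. For the Gamma kernel, $\operatorname{Var}(\bar y_n)\ge k(n,n)$ and $\operatorname{Cov}(\bar y_n,f(N))\le k(0,N)$, so
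$$\operatorname{Corr}(\bar y_n,f(N))^2\le\big(2(2n+\beta)/(N+\beta)\big)^\alpha .$$
Thus, when $n\ll N\ll H$, the data explain almost all the variance of $f(N)$, while their average alone explains almost none.

### 3.2. Epoch Efficiency of BO

Now let each configuration $\mathbf x\in\mathcal D$ have a curve $f(\mathbf x,\cdot)\in\mathcal M$, with $f(\cdot,N)$ in a known class $\mathcal F$. At each step, an algorithm trains a new or an existing run for one epoch and observes its error with fresh noise. Fix $\delta\in(0,1)$. Let $E^*$ be the smallest epoch budget with which an $\varepsilon$-minimizer of $f(\cdot,N)$ can be returned with probability at least $1-\delta$ on every instance.

Two standard quantities describe $\mathcal F$:

- $M^+$ is a number of points whose values, each known to within $\varepsilon/C_0$ for a fixed $C_0$, determine an $\varepsilon$-minimizer of any member of $\mathcal F$.
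- $M^-$ is a number of functions $b_i:\mathcal D\to[0,1]$, with disjoint supports and maximum $1$, such that $C-2\varepsilon b_i\in\mathcal F$ for every constant $C$.

**Theorem 3.** *Let $N\to\infty$, $\varepsilon\to0$ and $0\le\sigma\le1$. Let $n_\varepsilon$ be the least $n$ with $H\ge N\log(1/\varepsilon)$. Suppose that $n_\varepsilon=o(N)$, $M^-\to\infty$ and $M^+\le\varepsilon^{-O(1)}$. Then*
$$(1-\delta-o(1))\,M^-n_\varepsilon\le E^*\le(1+o(1))\,M^+n_\varepsilon .$$
*An algorithm that completes every run needs at least $(1-\delta-o(1))M^-N$ epochs.*

For unrelated configurations, $M^\pm=|\mathcal D|$. For the unit ball of the Matérn-$\nu$ reproducing kernel Hilbert space on $[0,1]^d$, plus constants, $M^\pm\asymp\varepsilon^{-d/\nu}$. This follows from piecewise polynomial interpolation (Dupont & Scott, 1980) and rescaled bumps (Bull, 2011). In both cases, the optimal speed-up is of order
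$$\frac N{n_\varepsilon}\asymp\min\Big\{\sqrt{\frac N{\log(1/\varepsilon)}},\ \frac{\log(N/\sigma^2)}{\log(1/\varepsilon)}\Big\}.$$
More precisely, $n_\varepsilon\sim\sqrt{N\log(1/\varepsilon)}$ without noise, and $n_\varepsilon\sim\pi N\log(1/\varepsilon)/\log N$ for fixed $\sigma>0$.

The Bayesian counterpart is exact. Let $\mathcal D$ be finite, and let $f$ be a centered GP with kernel $K(\mathbf x,\mathbf x')k(t,t')$. Assume that $K$ has unit diagonal and least eigenvalue $\lambda_{\min}>0$. The *gain* of recommending $\hat{\mathbf x}$ is $-\mathbb E f(\hat{\mathbf x},N)$. Let $V_{T,n}$ be the best gain from $T$ adaptively chosen runs of at most $n$ epochs each. Let $V_T$ be the best gain from $T$ noiseless evaluations of $f(\cdot,N)$.

**Theorem 4.** *For all $T,n,N$ and $\sigma$,*
$$\sqrt{r(\sigma^2/\lambda_{\min})}\;V_T\le V_{T,n}\le\sqrt{r(\sigma^2/T)}\;V_T .$$
*Hence, if $n=o(N)$ and $\log(T/\lambda_{\min})=o(L)$, then $V_{T,n}=\big(\sqrt{P(\alpha,2H/N)}+o(1)\big)V_T$.*

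## 4. Conclusion

One horizon governs worst-case extrapolation, Bayesian extrapolation and the epoch cost of BO. The results are asymptotic and keep the prior fixed as $N$ grows. Theorem 3 is a worst-case statement, so larger savings remain possible on instances whose curves separate early.

## A. Choosing the Epochs Used for Extrapolation

This section constructs the sets of epochs on which all of our bounds rest. For a finite set $S\subset(0,\infty)$ and a density $q$ on $[0,1]$, define
$$B_S(z)\triangleq\prod_{j\in S}\frac{z-j}{z+j},\qquad G(x,t)\triangleq\log\frac{x+t}{|x-t|},\qquad U[q](x)\triangleq\int_0^1G(x,t)q(t)\,dt .$$
Thus $\Lambda=nU[\rho_c](N/n)$. Here $N\ge(1+\theta)n$ may be any real number. We will use
$$2t/x\le G(x,t)\le(1-x^{-2})^{-1}\,2t/x\qquad(x>1,\ 0\le t\le1).\tag{4}$$
Every asymptotic claim can be checked along subsequences, so we assume throughout the appendices that $L/n\to l\in[0,\infty]$.

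### A.1. The Limiting Density

Let $w(t)\triangleq2t\sqrt{1-t^2}$ and $I_s\triangleq\{t:w(t)\ge s\}=[t_s^-,t_s^+]$. For $0<s<1$, let $p_s\triangleq\frac2\pi(w^2-s^2)^{-1/2}$ in the interior of $I_s$, and $p_s\triangleq0$ elsewhere. Direct integration gives $\rho_c=\int_0^cp_s\,ds$, and $\rho_c=1$ outside $I_c$. Our first lemma computes the potentials of these densities.

**Lemma 1.** *We have $\int2t\rho_c\,dt=c$, and $U[\rho_c]\le\ell(c)$ with equality on $I_c$. Moreover, $U[p_s]\le\kappa(s)$ with equality on $I_s$, and*
$$U[p_s](x)=\int_x^\infty(t^4-t^2+s^2/4)^{-1/2}dt\qquad(x\ge t_s^+).\tag{5}$$

*Proof.* The substitution $v=t^2$ turns $2tp_s(t)\,dt$ into the arcsine probability law on $[(t_s^-)^2,(t_s^+)^2]$. The derivative
$$U[p_s]'(x)=\mathrm{p.v.}\!\int\frac{2tp_s(t)}{t^2-x^2}\,dt$$
is its Stieltjes transform at $x^2$. It equals $(x^4-x^2+s^2/4)^{-1/2}$ to the left of $I_s$, zero inside $I_s$, and the negative of that expression to the right. Since $U[p_s]$ vanishes at $0$ and at $\infty$, we obtain (5), and the maximum of $U[p_s]$ is
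$$\int_0^{t_s^-}\frac{dt}{\sqrt{t^4-t^2+s^2/4}}\overset{(1)}=\int_0^{\pi/2}\frac{d\vartheta}{\sqrt{(t_s^+)^2-(t_s^-)^2\sin^2\vartheta}}\overset{(2)}=\kappa(s).$$
Step (1) substitutes $t=t_s^-\sin\vartheta$. Step (2) is Gauss's arithmetic-geometric mean identity, using $(t_s^+\pm t_s^-)^2=1\pm s$. The claims about $\rho_c$ follow by integrating over $s$, because $I_c\subset I_s$ for $s\le c$. □

We can now verify the facts stated in Section 2.2. Since $\rho_1=1$,
$$\ell(1)=\int_0^1G(2^{-1/2},t)\,dt=\log(3+2\sqrt2)<2 .$$
The function $\kappa$ is even and convex with $\kappa(0)=\pi/2$, so $c$ is a concave nondecreasing function of $L/n$. This gives (3) and the bounds on $H/n$. It also shows that $H/n$ is nondecreasing in $n$ and in $L$, and that changing $n$ and $L$ by factors $1+o(1)$ changes $H$ by a factor $1+o(1)$.

By (4), $H/N\le\Lambda=O(H/N)$, and $\Lambda\sim H/N$ if $n=o(N)$. By (5), $U[p_s](x)/\arcsin(1/x)\to1$ as $s\to0$, uniformly in $x\ge1$. Therefore
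$$\Lambda\sim\tfrac2\pi L\arcsin(n/N)\qquad\text{if }l=0.\tag{6}$$

### A.2. Discretization

The following lemma replaces a density by integer epochs. It leaves a window of choices for each epoch, which will let us average out the noise. A *selection* is a set containing exactly one element of each window.

**Lemma 2.** *Fix a bounded $q\ge0$ with $\int q>0$ and supremum $\bar q$. Let $A\to\infty$ with $A\bar q\le n$. There are $O(A)$ disjoint windows in $\{1,\dots,n\}$, each of size at least $n/(4A\bar q)$, such that uniformly over selections $S$ and epochs $j$:*

1. *$-\log B_S(N)\sim A\,U[q](N/n)$;*
2. *$-\log|B_S(j)|\ge A\,(U[q](j/n)-o(1))$ for $1\le j\le n$;*
3. *$-\log|B_{S\setminus\{j\}}(j)|\le A\,(U[q](j/n)+o(1))$ for $j\in S$.*

*If $A=n$ and $\bar q=1$, then $S$ contains every $j$ for which $q=1$ on $[(j-1)/n,j/n]$.*

*Proof.* For $1\le i\le A\int q$, let $t_i$ be the least $t$ with $A\int_0^tq=i$. Put $j_i=\lceil nt_i\rceil$ and $d=\lfloor n/(A\bar q)\rfloor$. Then $j_1\ge d$ and $j_{i+1}-j_i\ge d$. Let window $i$ consist of the $\lceil d/2\rceil$ consecutive integers ending at $j_i$. The last claim of the lemma holds because $n\int q$ increases by exactly $1$ over such a cell.

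The point selected from window $i$ is within $d$ of $nt_i$. Hence $A^{-1}\sum_{j\in S}\delta_{j/n}$ converges weakly to $q$, uniformly over selections. The functions $t\mapsto xG(x,t)$ with $x\ge1+\theta$ are uniformly bounded, uniformly Lipschitz, and at least $2t$. This proves claim 1.

For $\tau>0$, the kernel
$$G_\tau(x,t)\triangleq\log\frac{\max\{x+t,\tau\}}{\max\{|x-t|,\tau\}}$$
is continuous on $[0,1]^2$, so its discrete potentials converge uniformly. It satisfies $0\le G-G_\tau\le\log^+(\tau/|x-t|)$, and this error integrates against $q$ to at most $2\bar q\tau$. Letting $\tau\to0$ proves claim 2 and the continuity of $U[q]$.

After division by $n$, points from windows $i\ne i'$ are at least $|i-i'|/(4A\bar q)$ apart. So at a point of $S$, the other points contribute a normalized error of at most
$$\frac2A\sum_{i\ge1}\log^+\frac{4A\bar q\tau}{i}\le8\bar q\tau .$$
This proves claim 3. □

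We apply Lemma 2 twice. A slight excess of epochs gives a curve that is invisible in the data. A slight shortage gives an interpolation formula that tolerates the noise.

**Lemma 3.** *For each $\eta\in(0,1)$ there is $\gamma\in(0,1)$ such that the following hold eventually.*

*(a) Some $S\subset\{1,\dots,n\}$ satisfies $-\log B_S(N)\le(1+\eta)\Lambda$ and*
$$e^{-\eta H/j}|B_S(j)|\le e^{-(1+\gamma)L}\qquad(1\le j\le n).$$

*(b) If $l<\infty$, there are $O(L)$ disjoint windows of size $\Omega(n/L)$ such that every selection $S$ satisfies $-\log B_S(N)\ge(1-\eta)\Lambda$ and*
$$|B_{S\setminus\{j\}}(j)|\ge e^{-(1-\gamma)L}\qquad(j\in S).$$

*Proof.* **Case $l>0$.** Here $c\to c_\infty>0$. We use Lemma 2 with $A=n$ and $q=\rho_{c'}$ for a fixed $c'$. By (4) and the identity $\int2t|\rho_c-\rho_{c'}|\,dt=|c-c'|$, the bounds on $B_S(N)$ hold once $c'$ is close enough to $c_\infty$.

For (a), if $c_\infty=1$, take $c'=1$. Then $S=\{1,\dots,n\}$, and $B_S$ vanishes at every observed epoch. Otherwise take $c'>c_\infty$, so that $\ell(c')>l$. Each $j\notin S$ has $j/n$ within $1/n$ of $I_{c'}$. Lemma 1 and claim 2 then give $|B_S(j)|\le e^{-n(\ell(c')-o(1))}$, as required.

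For (b), take $c'<c_\infty$, so that $\ell(c')<l$, and apply Lemma 1 and claim 3.

**Case $l=0$.** Put $\gamma=\eta/8$ and $q=\min\{p_s,M\}$. As $M\to\infty$, $U[q]\to U[p_s]$ uniformly on $[0,1]$, by Hölder's inequality and $p_s\in L^{3/2}$. By Lemma 1, (4) and (5), we may therefore fix $s$ small and then $M$ large so that:

- $U[q]\le(1+\gamma/4)\pi/2$ on $[0,1]$;
- $U[q]\ge(1-\gamma/4)\pi/2$ on $[t_s^-,1]$;
- $U[q](x)/\arcsin(1/x)\in[1-\gamma,1+\gamma]$ for $x\ge1+\theta$;
- $t_s^-<\eta/4$.

Apply Lemma 2 with $A=(1+2\gamma)2L/\pi$ for (a), and with $A=(1-2\gamma)2L/\pi$ for (b). Claim 1 and (6) give the bounds on $B_S(N)$. Claim 3 gives the rest of (b), and claim 2 gives (a) for $j\ge t_s^-n$. For smaller $j$, (3) shows that $\eta H/j\ge2L$ eventually, and $|B_S(j)|\le1$. □

## B. Proof of Theorem 1

This section turns the two parts of Lemma 3 into matching bounds on the risk.

### B.1. Upper Bound on the Risk

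We start with a classical interpolation inequality.

**Lemma 4.** *Let $S\subset(0,\infty)$ be finite, and let $x>0$ lie outside $S$. There are real weights with*
$$|w_j|=\frac{4xj}{|x^2-j^2|}\cdot\frac{|B_S(x)|}{|B_{S\setminus\{j\}}(j)|}$$
*such that every bounded analytic $h$ on $\operatorname{Re}z>0$ satisfies*
$$\Big|h(x)-\sum_{j\in S}w_jh(j)\Big|\le|B_S(x)|\,\|h\|_\infty .$$

*Proof.* Apply the residue theorem to $\frac{h(z)}{B_S(z)}\cdot\frac{2x}{x^2-z^2}$ on $\operatorname{Re}z>\tau$, and let $\tau\to0$. The residue at $x$ is $-h(x)/B_S(x)$. The residue at $j$ is $4xj\,h(j)/\big((x^2-j^2)B_{S\setminus\{j\}}(j)\big)$. Since $|B_S|=1$ on the imaginary axis, the sum of the residues has modulus at most
$$\frac{\|h\|_\infty}{2\pi}\int_{\mathbb R}\frac{2x\,dy}{x^2+y^2}=\|h\|_\infty .\qquad\square$$

Averaging this formula over selections controls the noise.

**Lemma 5.** *For each $\eta\in(0,1)$, there is eventually a linear predictor of $f(N)$ whose bias on $\mathcal A$ is at most $e^{-(1-\eta)\Lambda}$ and whose standard deviation is $o(e^{-(1-\eta)\Lambda})$.*

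*Proof.* We may assume $L\le2n$, since raising $\sigma$ until $L=2n$ leaves $\Lambda$ unchanged. Use Lemma 4 with $x=N$, and average its weights uniformly over all selections from Lemma 3(b). Each selection obeys the bias bound, so the average does too.

The averaged weight of an epoch in a window $W$ is $O\big(|W|^{-1}e^{(1-\gamma)L-(1-\eta)\Lambda}\big)$. Hence the variance is at most
$$\sigma^2\,O(L)\,O(L/n)\,e^{2(1-\gamma)L-2(1-\eta)\Lambda}=O(L^2e^{-2\gamma L})\,e^{-2(1-\eta)\Lambda},$$
where we used $\sigma^2/n=e^{-2L}$. □

### B.2. Lower Bound on the Risk

With $S$ from Lemma 3(a), put $B(z)\triangleq e^{-\eta H/z}B_S(z)$. Then $\pm B\in\mathcal A$. Since $H/N\le\Lambda$,
$$|B(j)|\le e^{-(1+\gamma)L}\quad(1\le j\le n),\qquad B(N)\ge e^{-(1+2\eta)\Lambda}.\tag{7}$$
The following lemma moves this perturbation into the monotone class.

**Lemma 6.** *There are curves $f_0$ and $h$ with $f_0+sh\in\mathcal M$ for all $s\in[-1,1]$, such that $|h(j)|\le e^{-(1+\gamma)L}$ for $1\le j\le n$ and $h(N)\ge c_1e^{-(1+2\eta)\Lambda}/(1+\Lambda)$. Here $c_1>0$ is absolute.*

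*Proof.* Let $g(z)=B(Nz)z^2/(1+z)^3$, which lies in the Hardy space $H^2$ of the half-plane. By the Paley–Wiener theorem, $g$ is the Laplace transform of a real $v\in L^2(0,\infty)$. For real $y\ne0$, we have $|B(iNy)|=1$ and
$$\Big|\frac d{dy}B(iNy)\Big|\le\frac{\eta H+2\sum_{j\in S}j}{Ny^2}\le\frac{3\Lambda}{y^2}.$$
So $y\mapsto g(iy)$ is Lipschitz, and both it and its derivative have $L^2$ norm $O(1+\Lambda)$. Plancherel's theorem bounds $\int(1+\lambda^2)v^2$, and Cauchy–Schwarz then gives $\|v\|_1\le C(1+\Lambda)$ for an absolute $C\ge1$.

Put $h(t)=g(t/N)/(2C(1+\Lambda))$. It is the Laplace transform of a signed measure $\mu$ of total variation at most $1/2$. Let $f_0$ be the Laplace transform of $|\mu|$. Each measure $|\mu|+s\mu$ is nonnegative with mass at most $1$, and the bounds on $h$ follow from (7). □

### B.3. Putting Things Together

Lemma 5 gives $R(\mathcal M)\le R(\mathcal A)\le(1+o(1))e^{-(1-\eta)\Lambda}$.

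By (7) and Pinsker's inequality, the data distributions under $B$ and $-B$ are within total variation $\sqrt n\,e^{-(1+\gamma)L}/\sigma=e^{-\gamma L}$. They coincide if $\sigma=0$. Le Cam's two-point bound yields $R(\mathcal A)\ge(1-o(1))B(N)$. The same argument with $f_0\pm h$ yields $R(\mathcal M)\ge(1-o(1))h(N)$. Letting $\eta\to0$ proves the bounds, and the last assertion follows from $\Lambda\asymp H/N$. □

## C. Proof of Theorem 2

We first treat the Gamma kernel. After an inversion of time, the data turn out to reveal a white noise exactly up to a cutoff, and nothing beyond it.

### C.1. Time Inversion

Let $\mathbf K=[k(i,j)]_{i,j\le n}$. Then $\mathbf w^\top\mathbf K\mathbf w$ is at least a constant times $\int_{1/4}^{1/2}(\sum_jw_jx^j)^2dx$. Expanding in Legendre polynomials shows that $\mathbf K\succeq e^{-O(n)}\mathbf I$. So for a large constant $C\ge2$, all noise levels with $L\ge Cn$ satisfy $\mathbf K\preceq\mathbf K+\sigma^2\mathbf I\preceq(1+1/n)\mathbf K$ and have the same $H$. We may therefore assume $L\le Cn$, which gives $H/n\asymp L$.

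Let $\bar N$ be a time scale with $H/\bar N\to a\in(0,\infty)$. Put $z_j=(j+\beta/2)/\bar N$ and $\bar\sigma^2=\sigma^2(\bar N/\beta)^\alpha$. Then
$$\max_{j\le n}z_j=O(1/L),\qquad\bar\sigma/\sqrt n=e^{-L+O(\log L)}.\tag{8}$$
We will apply Lemma 3 with $\bar N$ in place of $N$. In that application, $\Lambda\to a$ and $-\log B_S(\bar N)=2\sum_{j\in S}z_j+o(1)$.

Let $m(d\omega)=\omega^{\alpha-1}d\omega/\Gamma(\alpha)$ on $(0,\infty)$, and define
$$(\mathcal T\chi)(z)\triangleq z^{-\alpha}\int e^{-\omega/z}\chi(\omega)\,m(d\omega).$$
In $L^2(m)$, the features $z_j^{-\alpha}e^{-\omega/z_j}$ have Gram matrix
$$\bar{\mathbf K}=[(z_i+z_j)^{-\alpha}]=(\bar N/\beta)^\alpha\mathbf K .$$
For $u\in\{0,1\}$, let $\psi(\omega)=e^{-u\omega}$ and $g_j=(\mathcal T\psi)(z_j)=(1+uz_j)^{-\alpha}$. The ridge regression identity gives
$$Q_u\triangleq\mathbf g^\top(\bar{\mathbf K}+\bar\sigma^2\mathbf I)^{-1}\mathbf g=\min_{\chi\in L^2(m)}\Big\{\|\chi\|^2+\bar\sigma^{-2}\sum_{j\le n}\big(\mathcal T(\chi-\psi)(z_j)\big)^2\Big\}.\tag{9}$$
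The next two lemmas show that $Q_u\to\int_0^a\psi^2\,dm$.

### C.2. Lower Bound on $Q_u$

**Lemma 7.** $\liminf Q_u\ge\int_0^a\psi^2dm$.

*Proof.* Pass to a subsequence along which $Q_u$ tends to its lower limit, which we may assume is finite. Pass to a further subsequence along which the minimizers $\chi_n$ in (9) converge weakly to some $\chi$. The functions
$$F_n(\zeta)\triangleq\int e^{-\omega(1+\zeta)}(\chi_n-\psi)\,dm$$
are bounded by a constant $C$ on $\operatorname{Re}\zeta\ge0$. They converge pointwise to the function $F$ defined in the same way from $\chi$.

From each window of Lemma 3(b), select the epoch with the smallest absolute residual in (9). The squared residuals sum to $O(\bar\sigma^2)$, so by (8) each selected residual is at most $e^{-L+O(\log L)}$. At $\xi_j\triangleq1/z_j-1$, the value of $F_n$ is $z_j^\alpha$ times that residual. Moreover, for $j\in S$,
$$\prod_{i\in S\setminus\{j\}}\frac{|\xi_i-\xi_j|}{\xi_i+\xi_j}\overset{(1)}\ge\prod_{i\in S\setminus\{j\}}\frac{|i-j|}{i+j+\beta}\overset{(2)}\ge e^{-(1-\gamma)L-O(\log L)}.$$
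Step (1) enlarges each denominator by $2$. Step (2) uses Lemma 3(b) and $\sum_{i\in S}\beta/i=O(\log L)$.

Fix $x>0$, and apply Lemma 4 to $F_n$ with the nodes $\xi_j$, all of which tend to infinity. The weighted sum is at most $e^{-\gamma L+O(\log L)}\to0$. The Blaschke product at $x$ has modulus at most $\exp(-2x\sum_{j\in S}z_j)$. Hence $|F(x)|\le Ce^{-(1-\eta)ax}$. As $\eta$ is arbitrary,
$$|F(x)|\le Ce^{-ax}\qquad(x>0).\tag{10}$$

Now consider $\Psi(\zeta)=\int_0^ae^{(a-\omega)\zeta}e^{-\omega}(\chi-\psi)\,dm$. It is entire of exponential type and bounded on the closed left half-plane. It is also bounded on the positive axis, by (10), since the omitted integral over $\omega>a$ is bounded there. The Phragmén–Lindelöf principle, applied to the two remaining quadrants, shows that $\Psi$ is bounded and hence constant. It tends to $0$ as $\zeta\to-\infty$, so it vanishes identically.

Thus $\chi=\psi$ almost everywhere on $(0,a)$, and $\liminf Q_u\ge\|\chi\|^2\ge\int_0^a\psi^2dm$. □

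### C.3. Upper Bound on $Q_u$

**Lemma 8.** $\limsup Q_u\le\int_0^a\psi^2dm$.

*Proof.* Take $S$ from Lemma 3(a). Put $a'=(1+(3+\beta)\eta)a$ and $\eta_n=a'-2\sum_{j\in S}z_j$. Eventually $\eta_n\ge\eta(1+\beta/2)H/\bar N$. Therefore the function
$$J_n(\zeta)\triangleq e^{-\eta_n\zeta}\prod_{j\in S}\frac{1-z_j\zeta}{1+z_j\zeta}$$
is bounded by $1$ on the right half-plane and satisfies
$$|J_n(1/z_j)|\le e^{-\eta H/j}|B_S(j)|\le e^{-(1+\gamma)L}\qquad(1\le j\le n).\tag{11}$$

On the imaginary axis, $J_n(iy)=e^{-i\vartheta_n(y)}$, where $\vartheta_n(y)=\eta_ny+2\sum_{j\in S}\arctan(z_jy)$. By (8), $\vartheta_n'$ is bounded by $a'$ and tends to $a'$ locally uniformly, while each higher derivative tends to $0$ uniformly. So, applied to any fixed Schwartz function, multiplication by $J_n(iy)$ converges to multiplication by $e^{-ia'y}$ in the Schwartz topology.

Fix a large $a''>a'$. Choose a real $\chi_*\in C_c^\infty(a',a'')$ within distance $\eta$ of $\psi\mathbb 1_{(a',a'')}$ in $L^2(m)$. Let
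$$\Phi(\zeta)=e^{a'\zeta}\int e^{-\omega\zeta}\chi_*\,dm,$$
which is the Laplace transform of a function in $C_c^\infty(0,\infty)$.

By the Paley–Wiener theorem, $J_n\Phi$ is the Laplace transform of a real function $v_n$ supported on $[0,\infty)$. By the previous paragraph, $v_n\to v\triangleq\chi_*\,dm/d\omega$ in the Schwartz topology. All these functions vanish to infinite order at $0$, so Taylor's theorem gives $\sup_{\omega>0}\omega^p|v_n-v|\to0$ for every real $p$. Consequently, $\chi_n\triangleq v_n/(dm/d\omega)\to\chi_*$ in $L^2(m)$.

Use $\chi=\psi\mathbb 1_{(0,a'')}-\chi_n$ in (9). Its norm is at most $\|\psi\mathbb 1_{(0,a')}\|+\eta+o(1)$. Its residuals satisfy
$$|\mathcal T(\psi-\chi)(z_j)|\overset{(1)}\le2^\alpha e^{-a''/(2z_j)}+z_j^{-\alpha}|\Phi(1/z_j)|\,|J_n(1/z_j)|\overset{(2)}=O(e^{-(1+\gamma)L}).$$
Step (1) bounds the part $\omega>a''$ using $\psi\le1$. Step (2) uses (8) with $a''$ large, (11), and the boundedness of $\zeta^\alpha\Phi(\zeta)$ for $\zeta>0$.

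By (8), the penalty in (9) is at most $e^{-2\gamma L+O(\log L)}\to0$. Letting $\eta\to0$ finishes the proof. □

### C.4. Putting Things Together

**The Gamma kernel.** For (a), assume first that $H/N\to a\in(0,\infty)$, and take $\bar N=N+\beta/2$. Then
$$r(\sigma^2)=2^\alpha Q_1\to2^\alpha\int_0^ae^{-2\omega}m(d\omega)=P(\alpha,2a).$$

The cases $a\in\{0,\infty\}$ follow because $r$ increases with $n$ and decreases with $\sigma$. Fix $a_0\in(0,\infty)$.

- If $a=\infty$, raise $\sigma$ until $H=a_0N$. Then $L\ge a_0N/n$ still diverges, so $\liminf r\ge P(\alpha,2a_0)$.
- If $a=0$, lower $\sigma$, and if necessary increase $n$ at $\sigma=0$, until $H\sim a_0N$. This gives $\limsup r\le P(\alpha,2a_0)$.

Now let $a_0\to a$.

For (b), take $\bar N=H$. The posterior precision of the asymptote is
$$\mathbf 1^\top(\mathbf K+\sigma^2\mathbf I)^{-1}\mathbf 1=(H/\beta)^\alpha Q_0\sim\frac{(H/\beta)^\alpha}{\Gamma(\alpha+1)},$$
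and $k(H,H)\sim(\beta/2H)^\alpha$.

**General $\phi$.** The posterior variance of $f(N)$ is
$$\min_{\mathbf w}\int\Big(e^{-\lambda N}-\sum_jw_je^{-\lambda j}\Big)^2\phi(\lambda)\,d\lambda+\sigma^2\|\mathbf w\|^2 .$$
That of the asymptote is the same minimum with $e^{-\lambda N}$ removed and the constraint $\sum_jw_j=1$ imposed. Both increase with $\phi$.

For each $\eta\in(0,1)$, our assumptions provide $\beta_1>0$ and an integer $j_0$ such that, for all $\lambda>0$,
$$(1-\eta)C_\phi\lambda^{\alpha-1}e^{-\beta_1\lambda}\le\phi(\lambda)\le(1+\eta)C_\phi\lambda^{\alpha-1}e^{(2j_0-1)\lambda}.$$
The left side is a multiple of a Gamma density. For the right side, restrict $\mathbf w$ to epochs above $j_0$ and shift time by $j_0$. This gives a multiple of the Gamma kernel with $\beta=1$.

These changes alter $n$, $N$ and $L$ by $O(1)$, and hence alter $H$ by a factor $1+o(1)$. Since $k(t,t)\sim C_\phi\Gamma(\alpha)(2t)^{-\alpha}$, letting $\eta\to0$ proves both parts. □

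## D. Proofs of Theorems 3 and 4

This section carries the single-curve results over to BO.

### D.1. Proof of Theorem 3

Fix $\eta\in(0,1)$. Note that $n_\varepsilon\ge\sqrt N$ eventually, so $n$ and $L$ diverge below. We use Lemmas 5 and 6 with $\eta/4$ in place of $\eta$.

**Upper bound.** Let $n=\lceil(1+\eta)n_\varepsilon\rceil$. Since $H/n$ is nondecreasing, $\Lambda\ge(1+\eta)\log(1/\varepsilon)$. Train each of the $M^+$ configurations for $n$ epochs and apply Lemma 5. Each prediction is Gaussian, with bias and standard deviation at most $\varepsilon^{1+\eta/2}$. So all predictions are within $\varepsilon/C_0$ of their targets, except with probability at most $M^+e^{-\Omega(\varepsilon^{-\eta})}\to0$.

**Lower bound.** Let $n=\lfloor(1-\eta)(n_\varepsilon-1)\rfloor$, so that $\Lambda\le(1-\eta+o(1))\log(1/\varepsilon)$. The curve $h$ of Lemma 6 eventually has $h(N)\ge2\varepsilon$. Scale it down so that $h(N)=2\varepsilon$.

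Under instance $0$, every curve equals $f_0$. Under instance $i$, configuration $\mathbf x$ has curve $f_0-b_i(\mathbf x)h$. Instances $1,\dots,M^-$ are admissible, and success on instance $i$ requires a recommendation in the support $\mathcal D_i$ of $b_i$.

Consider a successful algorithm with budget $E\le M^-n$. Let $\mathcal E_i$ be the event that it recommends a point of $\mathcal D_i$ or trains one beyond epoch $n$. At most $E/n+1$ of these events occur.

To compare instances $0$ and $i$, stop the transcript just before the first observation beyond epoch $n$ in $\mathcal D_i$. The stopped transcript determines $\mathcal E_i$. If $E_i$ denotes the number of epochs spent in $\mathcal D_i$, the chain rule gives
$$\mathrm{KL}_i\le\mathbb E_0[E_i]\,\frac{e^{-2(1+\gamma)L}}{2\sigma^2}=\frac{\mathbb E_0[E_i]}{2n}\,e^{-2\gamma L}.$$
The divergence is zero if $\sigma=0$. Since $\sum_iE_i\le M^-n$, Pinsker's and Jensen's inequalities yield
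$$1-\delta\le\frac1{M^-}\sum_i\Pr\nolimits_i(\mathcal E_i)\le\frac{E/n+1}{M^-}+e^{-\gamma L}.$$
Letting $\eta\to0$ proves the two bounds on $E^*$.

Finally, an algorithm that completes every run visits at most $E/N$ supports. It cannot distinguish instance $i$ from instance $0$ without visiting $\mathcal D_i$. Hence $1-\delta\le(E/N+1)/M^-$. □

### D.2. Proof of Theorem 4

Call an experiment *separable* if querying $\mathbf x$ reveals a fixed Gaussian vector $Y(\mathbf x)$, and the field $(Y(\mathbf x),f(\mathbf x,N))$ has covariance $K\otimes\Sigma$ for some $\Sigma$. Let $\hat f(\mathbf x)=\mathbb E[f(\mathbf x,N)\mid Y(\mathbf x)]$, and let $r$ be the fraction of variance that it explains.

By separability, the field $f(\cdot,N)-\hat f$ is independent of the whole field $Y$. Likewise, the residual field of $Y(\mathbf x)$ after regression on $\hat f(\mathbf x)$ is independent of $(\hat f,f(\cdot,N))$, so it only supplies randomization. The experiment is thus noiseless BO of $\hat f$, which has the law of $\sqrt r\,f(\cdot,N)$. Its optimal gain from $T$ queries is $\sqrt r\,V_T$.

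For the upper bound, realize the noise of run $t$ at epoch $j$ as $\sigma Z_{t,j}(\mathbf x_t)$, with independent fields $Z_{t,j}\sim\mathcal N(0,K)$. This has the correct law because $K$ has unit diagonal. Whenever a run starts at $\mathbf x$, reveal $f(\mathbf x,j)+\sigma Z_{t,j}(\mathbf x)$ for all $t\le T$ and $j\le n$. This more informative experiment is separable, with explained fraction $r(\sigma^2/T)$.

For the lower bound, train each chosen configuration once, for $n$ epochs. At each epoch index, add to the observations an independent Gaussian field with covariance $\sigma^2(K/\lambda_{\min}-\mathbf I)\succeq0$. This simulates a separable experiment with explained fraction $r(\sigma^2/\lambda_{\min})$.

Under the stated condition, both changes of the noise level alter $L$ by a factor $1+o(1)$. Theorem 2(a) then gives the limit. □
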